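# When Can Various Treatment Effects Be Estimated Together? Sharp Thresholds under Network-Structured Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Average, quantile and distributional treatment effects are functionals of the same two distributions, and in low dimensions they share one root-$n$ theory. We determine when this unification survives a large network of confounders. The outcome follows a normal linear model with main effects and one interaction per edge. We assume neither sparsity nor a propensity score model. Let $\kappa<1$ be the limiting ratio of the number of coefficients to the size of the smaller treatment group, and let $d$ be the maximum degree of the network.

The average effect is root-$n$ estimable for every network. If $d=o(n/\log n)$, quantile and distributional effects have the exact minimax exponent $\min\{1/2,(1-\kappa)/(2\kappa)\}$, so their root-$n$ threshold is two observations per coefficient. If $d\ge n/\log n$, their minimax error is $\exp\{-\Theta(\sqrt{n\log n/d})\}$, so one large hub excludes every polynomial rate. A single leverage-corrected estimator of the distribution functions attains these rates. Without hubs and for $\kappa<1/2$, it has a Gaussian process limit and an explicit consistent covariance estimator. The lower bounds hold even when the propensity score is uniformly close to a constant.

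**Keywords:** Causal inference; counterfactual distribution; deconvolution; leverage; minimax rate; network structure.

## 1 Introduction

A treatment can change an outcome distribution in many ways. Applied studies therefore report the quantile treatment effect (QTE) and the distributional treatment effect (DTE) alongside the average treatment effect (ATE). All three can be obtained from the two counterfactual cumulative distribution functions (CDFs); see Firpo (2007), Chernozhukov et al. (2013) and Donald and Hsu (2014). Wu and Chen (2025) took this approach for confounders with a network structure. They selected main effects and pairwise interactions in a normal linear outcome model, weighted by a logistic propensity score in the selected terms, and stated a common root-$n$ limit for Hadamard differentiable functionals. They also pointed out that the influence of the network on treatment effect estimation is not well understood.

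Interactions quickly make the number of coefficients comparable to the sample size. For the ATE, this regime has been studied by Yadlowsky (2022), who showed that least squares imputation remains root-$n$ consistent, and by Jiang et al. (2022) and Celentano and Wainwright (2023). For the QTE, Belloni et al. (2017) and Kallus et al. (2024) need nuisance functions that can be estimated consistently. Zhang et al. (2026) used higher-order influence functions to obtain root-$n$ QTE estimators under nearly the same smoothness conditions as for the ATE. These results suggest that the different effects are about equally hard. We know of no root-$n$ theory or sharp minimax rate for counterfactual distributions in dense models of proportional dimension.

We show that the effects separate in this regime, and that the network determines how. In the notation of the abstract, the minimax errors are as follows.

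| Network | ATE | QTE and DTE |
|---|---|---|
| $d=o(n/\log n)$, $\kappa<1/2$ | $n^{-1/2}$ | $n^{-1/2}$, with normal limits |
| $d=o(n/\log n)$, $1/2\le\kappa<1$ | $n^{-1/2}$ | $n^{-(1-\kappa)/(2\kappa)+o(1)}$ |
| $d\ge n/\log n$, $\kappa<1$ | $n^{-1/2}$ | $\exp\{-\Theta(\sqrt{n\log n/d})\}$ |

The reason is that a counterfactual outcome is its regression function plus noise of variance $\sigma^2$, while a least squares prediction is the same function plus noise of variance $\sigma^2H$, where $H$ is the leverage. If $H<1$, the missing noise can be added. If $H>1$, noise has to be removed, which is an ill-posed problem. Our lower bounds show that no estimator avoids this difficulty, even when the two groups overlap almost perfectly.

Several ingredients are classical. The correction for $H<1$ follows the unbiased estimation of normal probabilities by Kolmogorov (1950), applied to a model-based CDF estimator of the type in Chambers and Dunstan (1986). The frequency cutoff for $H>1$ comes from deconvolution (Fan, 1991), where polynomial rates for very smooth functionals are known (Butucea and Comte, 2009). El Karoui and Purdom (2018) used deconvolution for residuals in proportional dimension. Our lower bounds compare mixtures, as in Robins et al. (2009), and perturb a normal law along a hidden index, as in Diakonikolas et al. (2017). Here the index is partly revealed by the treated outcomes, and its posterior spread determines the exponent.

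Section 2 gives the model. Section 3 presents the estimator, the theorems and examples, and Section 4 concludes. All proofs are in the Supporting Information.

## 2 Preliminaries and Model Setup

### 2.1 Causal Effects

We observe $n$ independent copies of $(X,A,Y)$, where $X\in\mathbb R^p$ contains the confounders, $A\in\{0,1\}$ is the treatment and $Y=Y^{(A)}$. Let $F^{(a)}$ be the CDF of the potential outcome $Y^{(a)}$, and let $\xi^{(a)}(q)$ be its $q$th quantile. A treatment effect is a contrast $T(F^{(1)})-T(F^{(0)})$. The ATE, QTE and DTE are
$$
\tau=EY^{(1)}-EY^{(0)},\qquad \Xi(q)=\xi^{(1)}(q)-\xi^{(0)}(q),\qquad \Delta(y)=F^{(1)}(y)-F^{(0)}(y),
$$
where $q\in(0,1)$ and $y\in\mathbb R$ are fixed.

### 2.2 Network Structure in Confounders

Let $G$ be a simple graph on $\{1,\dots,p\}$ with edge set $E$. Let $d$ be its maximum degree, with $d=1$ if $E$ is empty. Define
$$
z(x)=\big(1,\ x_1,\dots,x_p,\ (x_sx_\nu)_{(s,\nu)\in E}\big)^\top\in\mathbb R^D,\qquad D=1+p+|E|.
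$$
Fix $K>1$ and $\varpi\in(0,1/2]$. Let $\gamma=N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/K,K]$. For instance, $\gamma$ may be a Gaussian graphical model on $G$. Both $G$ and $\Sigma$ may vary arbitrarily with $n$, subject to
$$
D/(n\varpi)\to\kappa\in[0,1).
$$
Let $\mathcal P_n(B)$ be the set of laws satisfying the following conditions.

* **(C1)** $Y^{(a)}=z(X)^\top\beta_a+\sigma_a\varepsilon^{(a)}$, where $\sigma_a>0$ and $\varepsilon^{(a)}\sim N(0,1)$ is independent of $(X,A)$.
* **(C2)** $P(A=1)=\varpi$. The propensity score is otherwise arbitrary.
* **(C3)** The law of $X$ has an unknown density with respect to $\gamma$, with values in $[1/K,K]$.
* **(C4)** $1/K\le\sigma_a\le K$ and $E_\gamma\{z(X)^\top\beta_a\}^2\le B^2$.

Condition (C1) is the outcome model of Wu and Chen (2025), with separate coefficients in the two groups. We treat $E$ as known. The upper bounds also hold after any selection step that recovers $E$ with probability tending to one.

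A rate $r_n$ is *attainable* over a class if some estimator has error at most $r_n$ with probability tending to one, uniformly over the class. The default class is $\mathcal P_n=\mathcal P_n(\log^2n)$, which eventually contains every class with fixed $B$. The *minimax exponent* of an effect is the supremum of those $\alpha$ for which $n^{-\alpha}$ is attainable.

## 3 Methodology

### 3.1 Least Squares Fits and Leverages

Write $z_i=z(X_i)$, let $n_a$ be the size of group $a$, and put $S_a=\sum_{i:A_i=a}z_iz_i^\top$. Let $\widehat\beta_a$ be the least squares estimator in group $a$, and let $\widehat\sigma_a^2$ be the residual sum of squares divided by $n_a-D$. For all $i,j\le n$, including subjects in the other group, define
$$
\Gamma_{a,ij}=z_i^\top S_a^{-1}z_j,\qquad H_{ai}=\Gamma_{a,ii}.
$$
Given the design $\mathcal D=(X_i,A_i)_{i\le n}$, the prediction errors $\{z_i^\top(\widehat\beta_a-\beta_a)\}_{i\le n}$ have law $N(0,\sigma_a^2\Gamma_a)$ and are independent of $\widehat\sigma_a$.

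### 3.2 Estimation of Leverage-Corrected CDFs

Set $t(H)=\infty$ if $H\le1-1/\log n$, and $t(H)=\sqrt{(\log n)/H}$ otherwise. Define
$$
\Psi_H(u)=\frac12+\frac1\pi\int_0^{t(H)}\frac{\sin(su)}s\,e^{-(1-H)s^2/2}\,ds .
$$
When $t(H)=\infty$, this equals $\Phi(u/\sqrt{1-H})$, where $\Phi$ is the standard normal CDF. The proposed estimator is
$$
\widehat F^{(a)}(y)=\frac1n\sum_{i=1}^n\Psi_{H_{ai}}\Big(\frac{y-z_i^\top\widehat\beta_a}{\widehat\sigma_a}\Big).\tag{1}
$$
It requires no knowledge of $\Sigma$, $K$, $B$ or $\kappa$. It is a CDF when no cutoff is active. Otherwise, taking its running maximum and clipping to $[0,1]$ gives a CDF without increasing the uniform error.

We obtain $\widehat\Delta(y)$ and $\widehat\Xi(q)$ by substitution, with $\widehat\xi^{(a)}(q)=\inf\{y:\widehat F^{(a)}(y)\ge q\}$.

### 3.3 Theoretical Results

The first result holds for any law of the confounders and any propensity score. Throughout, $\|\cdot\|$ denotes the operator norm.

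**Theorem 3.1.** *Assume only (C1). Suppose that, for some $c>0$ and with probability tending to one, $S_a$ is invertible, $n_a-D\ge cn$ and $\|\Gamma_a\|\le n^{1/4}$. Then*
$$
\|\widehat F^{(a)}-F^{(a)}\|_\infty=O_P(1)\,(1+\|\Gamma_a\|)(\log n)\Big\{\frac1n\sum_{i=1}^nn^{-1/\max(1,H_{ai})}\Big\}^{1/2}.
$$
*If also $\|\Gamma_a\|=O_P(1)$ and $P(\max_iH_{ai}\le1-c)\to1$, then the error is $O_P(n^{-1/2})$.*

In a network without hubs, the leverage of each control subject in the treated regression approaches $\kappa/(1-\kappa)$, which crosses one at $\kappa=1/2$. Our main theorem shows that the resulting transition applies to all estimators.

**Theorem 3.2 (Networks without hubs).** *Suppose $d=o(n/\log n)$. For every $y$ and $q$, the minimax exponents of $\Delta(y)$ and $\Xi(q)$ are both*
$$
\alpha(\kappa)=\min\Big\{\frac12,\ \frac{1-\kappa}{2\kappa}\Big\}.
$$
*The estimator (1) attains this exponent for both effects, and for the CDFs in the uniform norm. Moreover:*

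1. *If $\kappa<1/2$, then $\|\widehat F^{(a)}-F^{(a)}\|_\infty=O_P(n^{-1/2})$ uniformly over $\mathcal P_n$.*
2. *If $\kappa>1/2$ and $\alpha>\alpha(\kappa)$, there is a constant $B$ such that $n^{-\alpha}$ is not attainable for $\Delta(y)$ even over $\mathcal P_n(B)$.*

A hub changes the answer, because one moderately large confounder then inflates many interactions at once.

**Theorem 3.3 (Networks with a hub).** *Suppose $d\ge n/\log n$, and put $x_n=\sqrt{n\log n/d}$. There are constants $0<c<C$ such that, for both $\Delta(y)$ and $\Xi(q)$, the estimator (1) attains $e^{-cx_n}$ and no estimator attains $e^{-Cx_n}$. In particular, both minimax exponents are zero if $d\log n/n\to\infty$, even when $\kappa=0$.*

The lower bounds in both theorems hold when $\Sigma,\sigma_0,\sigma_1$ and $\beta_0$ are known. They use only propensity scores that are uniformly within $O(\log^{-2}n)$ of $\varpi$, so they are not caused by poor overlap.

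We next give inference below the threshold. Let $k^{(l)}_{ai}(y)$ be the $l$th derivative of $\Psi_{H_{ai}}$, evaluated at $(y-z_i^\top\widehat\beta_a)/\widehat\sigma_a$. Put $\widehat e_a(y)=n^{-1}\sum_i(1-H_{ai})k^{(2)}_{ai}(y)$, and define
$$
\begin{aligned}
\widehat{\mathcal C}_{ab}(y,y')={}&\frac1n\sum_ik^{(0)}_{ai}(y)k^{(0)}_{bi}(y')-\widehat F^{(a)}(y)\widehat F^{(b)}(y')+I(a=b)\frac{n\,\widehat e_a(y)\widehat e_a(y')}{2(n_a-D)}\\
&+\frac{I(a=b)}n\sum_{i\ne j}\Big\{\Gamma_{a,ij}k^{(1)}_{ai}(y)k^{(1)}_{aj}(y')-\tfrac12\Gamma_{a,ij}^2k^{(2)}_{ai}(y)k^{(2)}_{aj}(y')\Big\}.
\end{aligned}\tag{2}
$$

**Theorem 3.4 (Unified inference).** *Suppose $d=o(n/\log n)$ and $\kappa<1/2$. Take any sequence of laws in $\mathcal P_n(B)$ with $B$ fixed. Every subsequence has a further subsequence along which:*

1. *$\{\sqrt n(\widehat F^{(a)}-F^{(a)})\}_{a=0,1}$ converges weakly, in the uniform norm, to a centered Gaussian process with continuous paths vanishing at $\pm\infty$;*
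2. *$\widehat{\mathcal C}$ converges in probability, locally uniformly, to the covariance function of that process.*

Subsequences are needed only because the laws change with $n$. The delta method now gives normal limits for all functionals that are Hadamard differentiable in the uniform sense of van der Vaart and Wellner (1996, Theorem 3.9.5).

The last theorem shows that normality in (C1) cannot be replaced by moment conditions or finitely many derivatives of the error density.

**Theorem 3.5 (Non-normal errors).** *Suppose $d=o(n/\log n)$ and $\kappa>0$. Replace the normal law in (C1) by a known law with mean zero, variance one, a bounded density, and a characteristic function $\varphi$ satisfying $\log|\varphi(t)|=o(t^2)$ as $t\to\infty$. Then no rate $n^{-\alpha}$ with $\alpha>0$ is attainable for the function $\Delta$ in the uniform norm.*

This covers logistic errors, Laplace errors and Student errors with finite variance.

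**Example 1 (Average Treatment Effect).** When no cutoff is active, (1) gives the usual imputation estimator $\widehat\tau=\bar z^\top(\widehat\beta_1-\widehat\beta_0)$, where $\bar z=n^{-1}\sum_iz_i$. For every network and every $\kappa<1$, this estimator has error $O_P\{(1+B)n^{-1/2}\}$, and the minimax exponent is $1/2$. This is essentially the result of Yadlowsky (2022). Lemma B.2 verifies its eigenvalue assumption for networks.

**Example 2 (Distributional and Quantile Treatment Effects).** Under Theorem 3.4, the asymptotic variance of $\sqrt n\{\widehat\Delta(y)-\Delta(y)\}$ is estimated by $(\widehat{\mathcal C}_{11}+\widehat{\mathcal C}_{00}-2\widehat{\mathcal C}_{10})(y,y)$. For the QTE, put $y_a=\widehat\xi^{(a)}(q)$ and $\widehat f_a=(\widehat F^{(a)})'(y_a)$, and use
$$
\sum_{a,b}(-1)^{a+b}\,\frac{\widehat{\mathcal C}_{ab}(y_a,y_b)}{\widehat f_a\widehat f_b}.
$$
Both Wald intervals have asymptotically exact coverage, uniformly over $\mathcal P_n(B)$.

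**Example 3 (Lattice and Hub).** Wu and Chen (2025) simulated a "lattice" of disjoint triangles and a "hub" network of two stars. Let these networks grow, with $p\sim n/10$ and $\varpi=1/2$. Both have $D\sim2p$ and $\kappa=0.4$. The QTE is root-$n$ estimable for the lattice, while its minimax error is $\exp\{-\Theta(\sqrt{\log n})\}$ for the two stars. For the complete graph, Theorem 3.2 places the root-$n$ threshold at $p=\sqrt{n\varpi}$.

## 4 Summary

For a network without hubs and with more than two observations per coefficient in each group, one pair of estimated CDFs gives root-$n$ inference for smooth treatment effects. With fewer observations, or with a large hub, the ATE remains root-$n$ estimable and the QTE and DTE do not.

The upper bounds rely on a correct outcome model. The lower bounds rely on the confounder law and the propensity score being unknown, and they do not apply when either follows a given parametric model. Three finer questions remain open: the exact order at $\kappa=1/2$, the exact exponent when $d\asymp n/\log n$, and the exponent for a prescribed fixed $B$.

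---

# Supporting Information

## A Conventions and Cited Results

Positive constants $c,C$ do not depend on $n$ or on the law within the class, and $n$ is large. "With high probability" means with probability tending to one uniformly over the class. We write $h=\kappa/(1-\kappa)$.

We use the Gaussian Poincaré and concentration inequalities, and the Hanson–Wright, Efron–Stein and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities. We also use the following results.

* **(R1)** If $f$ is a nonzero polynomial of degree $k\le4$ in normal variables, then $P(|f|>C\|f\|_2x^{k/2})\le Ce^{-x}$ for $x\ge1$, by hypercontractivity. Also $P(|f|\le\eta E|f|)\le C\eta^{1/4}$ (Carbery and Wright, 2001).
* **(R2)** Let $v_1,\dots,v_n\in\mathbb R^n$ be independent, with uniformly subexponential one-dimensional marginals and $|v_i|\le L\sqrt n$ for some $L\ge1$. Then $\|\sum_iv_iv_i^\top\|\le CL^2n$ with probability at least $1-2e^{-c\sqrt n}$ (Adamczak et al., 2011).
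* **(R3)** A centered symmetric Gaussian $p\times p$ matrix $M$ satisfies $E\|M\|\le C\{\|EM^2\|^{1/2}+\|\operatorname{Cov}(\operatorname{vec}M)\|^{1/2}\log^{3/2}p\}$ (Bandeira et al., 2023).
* **(R4)** If $\delta\sim N(0,\Gamma)$, $|\nabla f|\le L_1$ and $\|\nabla^2f\|\le L_2$, then $f(\delta)$ is within total variation distance $C\|\Gamma\|^{3/2}L_1L_2/\operatorname{Var}f(\delta)$ of the normal law with the same mean and variance (Chatterjee, 2009).

The estimator depends only on the span of the coordinates of $z$. Under (C3), we may therefore take these coordinates to be orthonormal in $L^2(\gamma)$, with first coordinate $1$. Write $X=\Sigma^{1/2}g$, so that $g$ is standard normal under $\gamma$. Each $b\in\mathbb R^D$ determines a vector $\ell(b)$ and a symmetric matrix $M(b)$ through
$$
z^\top b=b_1+\ell(b)^\top g+g^\top M(b)g-\operatorname{tr}M(b).
$$
We put
$$
|b|_*^2=|b|^2-b_1^2=|\ell(b)|^2+2\|M(b)\|_F^2 .
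$$
Given $A_1,\dots,A_n$, the $X_i$ are independent and have densities at most $K/\varpi$ with respect to $\gamma$.

## B Some Lemmas

**Lemma B.1 (Quadratic Forms).** *For any orthonormal basis $(u_k)$ of $\mathbb R^D$, the matrix $N=\sum_kM(u_k)^2$ satisfies $\|N\|\le Cd$. If $0\preceq Q\preceq I$, $Q\ne0$ and $x\ge1$, then under $\gamma$ or within either group,*
$$
P\big\{|z^\top Qz-\operatorname{tr}Q|>C(\sqrt{Ddx}+dx+\sqrt D\,x^2)\big\}\le Ce^{-x},\tag{B.1}
$$
$$
P(z^\top Qz\le\eta\operatorname{tr}Q)\le C\eta^{1/4}.\tag{B.2}
$$

*Proof.* For a unit vector $v$, the quantity $v^\top Nv$ is the squared Hilbert–Schmidt norm of the map $b\mapsto M(b)v$. The centered edge monomials have matrices $M_{s\nu}=\frac12\Sigma^{1/2}(e_se_\nu^\top+e_\nu e_s^\top)\Sigma^{1/2}$, and their Gram matrix under $\gamma$ is at least $K^{-2}I$. With $w=\Sigma^{1/2}v$, it follows that
$$
v^\top Nv\le K^2\sum_{(s,\nu)\in E}|M_{s\nu}v|^2\le K^3\sum_{(s,\nu)\in E}(w_s^2+w_\nu^2)\le K^4d .
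$$

It suffices to prove the probability bounds under $\gamma$. Then (B.2) follows from (R1). For (B.1), write $Q=\sum_kc_ku_ku_k^\top$ with $0\le c_k\le1$, and put $M_k=M(u_k)$ and $\ell_k=\ell(u_k)$. Expanding each $(z^\top u_k)^2$ in Hermite polynomials gives
$$
z^\top Qz-\operatorname{tr}Q=4(g^\top N_Qg-\operatorname{tr}N_Q)+4g^\top\sum_kc_kM_k\ell_k+f,\qquad N_Q=\sum_kc_kM_k^2 .
$$
Here $f$ collects the nonconstant terms without contractions. Up to constant factors, their coefficient tensors are symmetrized blocks of $\sum_kc_ku_k\otimes u_k$. Thus $f$ has degree at most four and $\|f\|_2\le C\|Q\|_F\le C\sqrt D$.

Since $0\preceq N_Q\preceq N$ and $\operatorname{tr}N\le D$, we have $\|N_Q\|\le Cd$ and $\|N_Q\|_F^2\le CDd$. By Cauchy–Schwarz, $|\sum_kc_kM_k\ell_k|^2\le\|N\|\sum_k|\ell_k|^2\le CDd$. Apply Hanson–Wright, the normal tail bound and (R1) to the three terms. $\square$

The next proof uses leverage identities and rank-one updates, as in Mourtada (2022) and Srivastava and Vershynin (2013). It does not need $|z|^2$ to concentrate, so it covers hubs.

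**Lemma B.2 (Smallest Eigenvalue).** *Let $z_1,\dots,z_m$ be independent draws from one group, with $m\asymp n$ and $D\le\kappa'm$ for a fixed $\kappa'<1$. Then $\lambda_{\min}(\sum_iz_iz_i^\top)\ge cn$ with high probability.*

*Proof.* Put $\lambda=n^{3/4}$, $R_j=(\lambda I+\sum_{i\le j}z_iz_i^\top)^{-1}$ and $m_1=\lceil(1+\kappa')m/2\rceil$.

First we bound $\operatorname{tr}R_{m_1}$. Let $R^{(i)}$ be $R_{m_1}$ computed without row $i$, and let $q_i=z_i^\top R^{(i)}z_i$. Since $\sum_{i\le m_1}q_i/(1+q_i)\le D$, at least $cm_1$ indices have $q_i\le C$. By (B.2) and Markov's inequality, for a small fixed $\eta$, with probability at least $1/2$ fewer than $cm_1$ indices have $q_i\le\eta\operatorname{tr}R^{(i)}$. On that event some $i$ gives $\operatorname{tr}R_{m_1}\le\operatorname{tr}R^{(i)}\le C/\eta$. Removing a row changes the trace by at most $1/\lambda$, so its variance is at most $m/\lambda^2\to0$. Hence $\operatorname{tr}R_{m_1}\le C_1$ with high probability. Condition on the first $m_1$ rows and assume this bound.

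Next fix a unit vector $v$. Put $\rho_j=1/(v^\top R_jv)$ and $w_j=\rho_jR_jv$, so that $|w_j|\ge v^\top w_j=1$. The Sherman–Morrison formula gives
$$
\rho_{j+1}-\rho_j\ge\frac{(w_j^\top z_{j+1})^2}{1+z_{j+1}^\top R_jz_{j+1}} .
$$
For $j\ge m_1$, (B.2) and Markov's inequality show that the right side exceeds a positive constant with conditional probability at least $1/2$. Comparison with a binomial variable yields $P(v^\top R_mv>C_2/n)\le e^{-c_2n}$.

Finally, let $v$ be uniform on the sphere. For any unit vector $u$ and $\eta\le1/2$, we have $P\{(u^\top v)^2\ge\eta\}\ge ce^{-4\eta D}$. Taking $u$ to be a top eigenvector of $R_m$ and using Fubini's theorem,
$$
P\{\|R_m\|>C_2/(\eta n)\}\le Ce^{4\eta D-c_2n}\to0
$$
for a small fixed $\eta$. Since $\lambda=o(n)$, the lemma follows. $\square$

**Lemma B.3 (Leverages).** *For every network, $\|S_a^{-1}\|\le C/n$ and $\|\Gamma_a\|\le C\log n$ with high probability. If $d=o(n/\log n)$, then with high probability $\max_i|z_i|^2\le Cn$, $\|\sum_iz_iz_i^\top\|\le Cn$ and $\|\Gamma_a\|\le C$. In that case, moreover,*
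$$
\max_{i\ne j}|\Gamma_{a,ij}|=o_P(1),\qquad\max_i|H_{ai}-h_{ai}|=o_P(1).
$$
*Here $\kappa_1=\kappa$ and $\kappa_0=\kappa\varpi/(1-\varpi)$, and $h_{ai}$ equals $\kappa_a$ if $A_i=a$ and $\kappa_a/(1-\kappa_a)$ otherwise. In particular $h_{ai}\le h$.*

*Proof.* By (B.1) with $Q=I$ and $x=2\log n$, with high probability $\max_i|z_i|^2\le Cn\log n$ in general, and $\max_i|z_i|^2\le Cn$ without hubs. Truncate the vectors at this level, pad them with zeros and apply (R2). Their marginals are subexponential by (R1). Together with Lemma B.2, this proves the norm bounds.

Now let $d=o(n/\log n)$. Let $S_{-i}$ be $S_a$ computed without subject $i$, so that $S_{-i}=S_a$ if $A_i\ne a$. Divide group $a$ into a large fixed number of nearly equal blocks and apply Lemma B.2 to the complement of each block. This gives $\max_i\|S_{-i}^{-1}\|\le C/n$ with high probability, and hence $|\operatorname{tr}S_{-i}^{-1}-\operatorname{tr}S_a^{-1}|\le C/n$.

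Apply (B.1) conditionally on $S_{-i}$ with $x=2\log n$. A union bound gives
$$
q_i:=z_i^\top S_{-i}^{-1}z_i=\operatorname{tr}S_a^{-1}+o_P(1)\quad\text{uniformly in }i.
$$
Outside group $a$ we have $H_{ai}=q_i$. Inside it we have $H_{ai}=q_i/(1+q_i)$, and these values sum to $D$. Therefore $\operatorname{tr}S_a^{-1}\to\kappa_a/(1-\kappa_a)$ in probability, which proves the claim about $H_{ai}$.

For $i\ne j$, we have $|\Gamma_{a,ij}|\le|z_i^\top S_{-j}^{-1}z_j|$ and $|S_{-j}^{-1}z_i|\le C/\sqrt n$. Applying (R1) to $z_j$, conditionally on the other rows, bounds the maximum by $O_P(n^{-1/2}\log n)$. $\square$

## C Proof of Theorem 3.1 and of the Upper Bounds

We drop the index $a$. Put $r=\widehat\sigma/\sigma$, $u_i=(y-z_i^\top\beta)/\sigma$ and $\delta_i=z_i^\top(\widehat\beta-\beta)/\sigma$. Then $r^2-1=O_P(n^{-1/2})$, and $\delta\sim N(0,\Gamma)$ given $(\mathcal D,r)$. Write $E_*$ for expectation given $(\mathcal D,r)$.

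**Part 1: Bias.** Normal integration and a change of variable give
$$
E_*\Psi_{H_i}\Big(\frac{u_i-\delta_i}r\Big)=\frac12+\frac1\pi\int_0^{t(H_i)/r}\frac{\sin(su_i)}s\,e^{-w_is^2/2}\,ds,\qquad w_i=1+(1-H_i)(r^2-1).\tag{C.1}
$$
Since $H_i\le\|\Gamma\|\le n^{1/4}$, we have $\max_i|w_i-1|=o_P(1/\log n)$. With an infinite upper limit, (C.1) equals $\Phi(u_i/\sqrt{w_i})$, which is within $C|w_i-1|$ of $\Phi(u_i)$. A finite cutoff adds an error of at most
$$
\int_{t(H_i)/r}^\infty e^{-w_is^2/2}\,\frac{ds}s\le C\log(2+H_i)\,n^{-1/(2H_i)} .
$$
The function $n^{-1}\sum_i\Phi(u_i)$ is the empirical CDF of the $z_i^\top\beta$ convolved with $N(0,\sigma^2)$. By DKW it is uniformly within $O_P(n^{-1/2})$ of $F$. After averaging over $i$ and applying Cauchy–Schwarz, all these errors obey the bound in Theorem 3.1.

**Part 2: Fluctuation.** Let $a_i(s)=e^{-(1-H_i)s^2/2}I\{s\le t(H_i)\}$ and
$$
U(s)=\frac1n\sum_ia_i(s)\Big(e^{-\mathrm is z_i^\top\widehat\beta/\widehat\sigma}-E_*e^{-\mathrm is z_i^\top\widehat\beta/\widehat\sigma}\Big).
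$$
Then $\|\widehat F-E_*\widehat F\|_\infty\le\int_0^\infty|U(s)|\,ds/s$. The Poincaré inequality gives $E_*|U(s)|^2\le\|\Gamma\|s^2\sum_ia_i(s)^2/(nr)^2$. By Cauchy–Schwarz with weight $1+s^2$, for $r\ge1/2$,
$$
E_*\|\widehat F-E_*\widehat F\|_\infty\le C\Big\{\frac{\|\Gamma\|}{n^2}\sum_i\int_0^\infty(1+s^2)a_i(s)^2\,ds\Big\}^{1/2}.\tag{C.2}
$$
Each integral is at most $C(\log n)^{3/2}n^{1-1/\max(1,H_i)}$. If $\max_iH_i\le1-c$, each integral is bounded and no cutoff is active. This proves Theorem 3.1. $\square$

**Part 3: Rates for the CDFs and the ATE.** Without hubs, Lemma B.3 gives $\|\Gamma\|\le C$ and $\max_iH_i\le h+o_P(1)$. Theorem 3.1 then yields every exponent below $1/\{2\max(1,h)\}=\alpha(\kappa)$. It also yields assertion 1 of Theorem 3.2.

With a hub, $\sqrt{\log n}\le x_n\le\log n$ and $dx_n/n=(\log n)/x_n\ge1$. By (B.1), all but an $O_P(e^{-x_n})$ fraction of the subjects satisfy $|z_i|^2\le C(n+dx_n)$. For these subjects $H_i\le C(\log n)/x_n$, so $n^{-1/\max(1,H_i)}\le e^{-cx_n}$. Powers of $\log n$ are $e^{o(x_n)}$. Theorem 3.1 therefore gives the rate $e^{-cx_n}$, with a smaller $c$.

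For the ATE, $E|\bar z|^2\le|Ez|^2+E|z|^2/n\le C$. The conditional variance of $\widehat\tau$ is thus $\sum_a\sigma_a^2\bar z^\top S_a^{-1}\bar z=O_P(1/n)$. Its conditional mean is $\tau+O_P(B/\sqrt n)$.

**Part 4: Quantiles.** Let $\xi=\xi^{(a)}(q)$ and $L=\log^2n$. We first show that
$$
P(|Y^{(a)}-\xi|\le1)\ge cL^{-4}.
$$
We may assume that this probability is below $\min(q,1-q)/2$. Then both $\{Y^{(a)}<\xi-1\}$ and $\{Y^{(a)}>\xi+1\}$ have probability bounded below. By (C3), the same is true when $X\sim\gamma$. Under that law $Y^{(a)}$ is a quadratic polynomial in standard normal variables with standard deviation at most $CL$. Applying the Poincaré inequality to $Y^{(a)}$ clipped to $[\xi-1,\xi+1]$ gives
$$
c\le E_\gamma\{|\nabla Y^{(a)}|^2I(|Y^{(a)}-\xi|\le1)\}\le CL^2P_\gamma(|Y^{(a)}-\xi|\le1)^{1/2}.
$$
Using (C3) again proves the claim.

The normal tail bound now gives $P(|z^\top\beta-\xi|\le C\sqrt{\log L})\ge cL^{-4}$. Hence the density of $Y^{(a)}$ is at least $L^{-C}$ on $[\xi-1,\xi+1]$. It follows that $|\widehat\xi-\xi|\le L^C\|\widehat F-F\|_\infty$ whenever the right side is below one. This completes the upper bounds in Theorems 3.2 and 3.3. $\square$

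## D Proof of the Lower Bounds and of Theorem 3.5

Take $\sigma_0=\sigma_1=1$ and $\beta_0=0$. We use the following standard principle. Suppose that two priors lie in the class with probability tending to one, and that the total variation distance between the resulting laws of the data tends to zero. Suppose also that, with probability tending to one, the target lies in two deterministic sets at distance $s_n$ under the respective priors. Then $s_n/3$ is not attainable.

Shifting the treated intercept by $o(n^{-1/2})$ already shows that no $n^{-\alpha}$ with $\alpha>1/2$ is attainable for any of the three effects. We call this the parametric bound. It settles Theorem 3.2 when $\kappa\le1/2$.

**Part 1: Two Mixtures.** Draw $\beta_1=\beta=\beta^\circ+\zeta$. Here $\beta^\circ$ is deterministic and $\zeta\sim N(0,I_{\mathcal V}/\lambda)$, where $I_{\mathcal V}$ is the projection on a subspace $\mathcal V\subset\mathbb R^D$ and $\lambda\asymp n$. Thus $|\zeta|\le C$ with high probability.

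Choose an indicator function $\chi$, a frequency $1\le t\le C\sqrt{\log n}$ and a phase $\vartheta$. Put
$$
\omega=\log^{-2}n,\qquad c_\beta(x)=\chi(x)\sin\{t\,z(x)^\top\beta+\vartheta\},\qquad\psi(b)=E_\gamma\big(\chi\,e^{\mathrm itz^\top b}\big).
$$
In the first model, $X\sim\gamma$ in both groups. In the second model, $X\sim\gamma$ in the treated group, and its density with respect to $\gamma$ in the control group is $1+\omega(c_\beta-E_\gamma c_\beta)$. Both models have $P(A=1)=\varpi$ and satisfy (C3). Their propensity scores are $\varpi+O(\omega)$.

Let $\mathcal T$ consist of all treatment indicators and the treated observations. The pair $(\beta,\mathcal T)$ has the same law in both mixtures. Let $\widetilde\beta=\beta^\circ+\widetilde\zeta$ be a conditionally independent copy of $\beta$ given $\mathcal T$.

**Lemma D.1.** *Suppose that some $\mathcal T$-measurable event $\mathcal E$ has $P(\mathcal E)\to1$ and*
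$$
P\Big(\mathcal E,\ \max_{b\in\{\beta,\ \beta+\widetilde\beta,\ \beta-\widetilde\beta\}}|\psi(b)|>1/n\Big)\le e^{-n/\log^3n}.\tag{D.1}
$$
*Then the total variation distance between the two mixtures tends to zero.*

*Let $\theta=z(X)^\top\beta$, where $X\sim\gamma$ is independent of $\beta$, and let $\varepsilon$ be an independent error. Define*
$$
\bar F(y)=P(\theta+\varepsilon\le y),\qquad J(y)=E\{\chi\sin(t\theta+\vartheta)I(\theta+\varepsilon\le y)\}.
$$
*For any deterministic $y$, possibly depending on $n$, we have $F^{(1)}(y)=\bar F(y)+O_P(n^{-1/2})$ in the first mixture. In the second, $F^{(1)}(y)=\bar F(y)+(1-\varpi)\omega J(y)+O_P(n^{-1/2})$. These conclusions hold for any error law with a bounded density.*

*Proof.* The control outcomes are pure noise, so the likelihood ratio is
$$
\mathcal L=\int\prod_{i:A_i=0}[1+\omega\{c_\beta(X_i)-E_\gamma c_\beta\}]\,P(d\beta\mid\mathcal T).
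$$
Under the first mixture,
$$
E(\mathcal L^2\mid\mathcal T)=E\big[\{1+\omega^2\operatorname{Cov}_\gamma(c_\beta,c_{\widetilde\beta})\}^{n_0}\mid\mathcal T\big].
$$
The absolute covariance is at most $1$. It is also at most $|\psi(\beta-\widetilde\beta)|+|\psi(\beta+\widetilde\beta)|+|\psi(\beta)|$. Therefore
$$
E\{(\mathcal L-1)^2I_{\mathcal E}\}\le e^{3\omega^2}-1+e^{n\omega^2-n/\log^3n}\to0,
$$
which proves the first assertion.

Let $F_\varepsilon$ be the error CDF. By orthonormality, $|E_\gamma(zf)|\le\|f\|_\infty$ for every bounded $f$. Since $\omega t\le1$, both $E_\gamma F_\varepsilon(y-z^\top\beta)$ and $\omega E_\gamma\{c_\beta F_\varepsilon(y-z^\top\beta)\}$ are $C$-Lipschitz in $\beta$. Their prior means are $\bar F(y)$ and $\omega J(y)$, and their prior variances are $O(1/n)$. The centering term is at most $|\psi(\beta)|$, which is at most $1/n$ with high probability. $\square$

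**Part 2: Separation of the Effects.** Let $g_0$ be the standardized residual of $X_1$ given $X_2,\dots,X_p$ under $\gamma$. In Parts 2–4, the function $\chi$ and the polynomials $z^\top b$, $b\in\mathcal V$, depend only on $X_2,\dots,X_p$. Take
$$
z^\top\beta^\circ=y+\mu+(\log n)g_0,\qquad|\mu|\le C\log n,\qquad\vartheta=-ty .
$$
The prior then lies in $\mathcal P_n$ with high probability. Given $X_2,\dots,X_p$, the variable $\theta-y$ is $N(\mu,v)$, where $v=\log^2n+|I_{\mathcal V}z|^2/\lambda$.

Let $f_v$ be the $N(\mu,v+1)$ density and put $\rho=v/(v+1)$. Conditioning further on $\theta-y+\varepsilon=w$ gives
$$
J(y)=E\Big[\chi\,e^{-\rho t^2/2}\int_{-\infty}^0\sin\{\rho tw+(1-\rho)t\mu\}f_v(w)\,dw\Big].\tag{D.2}
$$
We have $|f_v'(0)|+\int|f_v''|\le C/v$. Two integrations by parts show that the integral in (D.2) equals
$$
-\frac{f_v(0)\cos\{(1-\rho)t\mu\}}{\rho t}+O\Big(\frac1{t^2v}\Big).
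$$
Since $f_v(0)\ge c/\sqrt v$ and $(1-\rho)t\mu\to0$, this is at most $-c/(t\sqrt v)$.

In both constructions below, $E(v\mid\chi=1)\le C\log^2n$. Jensen's inequality then gives, uniformly in $\mu$,
$$
(1-\varpi)\omega J(y)\le-s_n,\qquad s_n:=\frac{c\,(E_\gamma\chi)\,e^{-t^2/2}}{\log^4n}.\tag{D.3}
$$

Suppose that (D.1) holds and $\sqrt n\,s_n\to\infty$. Since $F^{(0)}=\Phi$ in both models, the values of $\Delta(y)$ are separated by $s_n/2$.

For the QTE, take $y=0$. By Chebyshev's inequality and continuity, we can choose $|\mu|\le C\log n$ with $\bar F(0)=q+s_n/2$. With high probability, $F^{(1)}(0)\ge q$ in the first mixture and $F^{(1)}(0)\le q-s_n/4$ in the second. The density of $Y^{(1)}$ is at most one. Hence $\xi^{(1)}(q)\le0$ in the first mixture and $\xi^{(1)}(q)\ge s_n/4$ in the second.

Thus $cs_n$ is not attainable for either effect. It remains to verify (D.1) at a suitable frequency.

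**Part 3: Networks without Hubs.** Let $\kappa>1/2$ and fix $1<h_1<h_2<h$. Take $\chi=1$ and $t^2=(\log n)/h_1$. Let $\mathcal V$ correspond to the span of all monomials in the model that do not involve $X_1$. Its dimension is $D'\ge D-1-d=D-o(n)$. Set $\lambda=\lambda_0n$ for a small constant $\lambda_0>0$.

*Posterior spread.* In orthonormal coordinates on $\mathcal V$, the posterior covariance of $\zeta$ is $R=(\lambda I+S')^{-1}$, where $S'$ is the treated Gram matrix. Condition on the treatment indicators. Let $\bar s$ be the expected trace of this inverse with one treated row removed. The treated rows are isotropic, so the Sherman–Morrison formula and Jensen's inequality give
$$
D'=\lambda E\operatorname{tr}R+E\operatorname{tr}(RS')\le\lambda\bar s+n_1\frac{\bar s}{1+\bar s}.
$$
Also $D'/n_1\to h/(1+h)$, and $\operatorname{tr}R=\bar s+O_P(n^{-1/2})$ by Efron–Stein. For small $\lambda_0$, the event $\mathcal E=\{\operatorname{tr}R\ge h_2\}$ therefore has high probability. We also take $\lambda_0$ small enough that $D'/\lambda\ge2h_2$.

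Given the treated design, the vectors $\beta$, $\beta+\widetilde\beta$ and $\beta-\widetilde\beta$ are normal. Their covariances on $\mathcal V$ are $I/\lambda$, $4I/\lambda-2R$ and $2R$. On $\mathcal E$, each has trace at least $2h_2$ and norm at most $4/\lambda$. Discarding the intercept reduces the trace by only $O(1/n)$. By Gaussian concentration, all three vectors satisfy
$$
|b|_*^2\ge h_1+h_2\tag{D.4}
$$
on $\mathcal E$, except with probability $Ce^{-cn}$.

*The quadratic part.* Lemma B.1 gives $\|EM(\zeta)^2\|\le Cd/n$, and $\|\operatorname{Cov}\{\operatorname{vec}M(\zeta)\}\|\le C/n$. By (R3), $E\|M(\zeta)\|=o(1/\sqrt{\log n})$. Gaussian concentration at deviation $1/\log n$ applies to both $\zeta$ and $\widetilde\zeta$, which have the same marginal law. Since $M(\beta^\circ)=0$, all three vectors satisfy
$$
t\|M(b)\|=o(1)\tag{D.5}
$$
except with probability $Ce^{-cn/\log^2n}$.

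*The characteristic function.* Let $m_j$ be the eigenvalues of $M(b)$, and let $\ell_j$ be the coordinates of $\ell(b)$ in a corresponding eigenbasis. Then
$$
|\psi(b)|=\prod_j(1+4t^2m_j^2)^{-1/4}\exp\Big\{-\frac{t^2\ell_j^2}{2(1+4t^2m_j^2)}\Big\}\le\exp\Big\{-\frac{t^2|b|_*^2}{2(1+4t^2\|M(b)\|^2)}\Big\},\tag{D.6}
$$
where we used $\log(1+x)\ge x/(1+x)$. By (D.4) and (D.5), this is at most $1/n$. Hence (D.1) holds.

Now (D.3) gives $s_n=cn^{-1/(2h_1)}/\log^4n$, and $\sqrt n\,s_n\to\infty$. Letting $h_1\uparrow h$ shows that both minimax exponents are at most $1/(2h)=\alpha(\kappa)$.

*Bounded coefficients.* For assertion 2 of Theorem 3.2, take $z^\top\beta^\circ=y$ instead. The prior lies in $\mathcal P_n(B)$ with high probability for a fixed $B$, and the proof of (D.1) is unchanged. Formula (D.2) holds with $\mu=0$ and $v=|I_{\mathcal V}z|^2/\lambda$. The identity
$$
\int_0^\infty\sin(uw)e^{-w^2/2}\,dw=e^{-u^2/2}\int_0^ue^{s^2/2}\,ds
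$$
shows that the integral in (D.2) is negative for every $v>0$. It is at most $-c/t$ when $v$ lies in a fixed compact subset of $(0,\infty)$. By (B.1), $v$ lies in such a set with high probability. Thus (D.3) still holds, and Theorem 3.2 is proved. $\square$

**Part 4: Networks with a Hub.** Label the vertices so that vertex 2 has degree $d$ and vertex 1 is one of its neighbors. Let $w$ be $X_2$ standardized under $\gamma$. Among linear combinations of the other $d-1$ neighbors, choose $k=d-2$ independent standard normal variables $\widetilde g_1,\dots,\widetilde g_k$ that are independent of $w$. The polynomials $w\widetilde g_j$ are orthonormal and belong to the model. Let $\mathcal V$ be their span, and take
$$
\lambda=n,\qquad\chi=I(x_n\le w^2\le2x_n),\qquad t^2=C_0x_n .
$$
Then $E_\gamma\chi\ge e^{-x_n}$ and $E(v\mid\chi=1)\le\log^2n+2x_n\le C\log^2n$.

For $b=\beta$ and $b=\beta+\widetilde\beta$, integration over $g_0$ gives $|\psi(b)|\le e^{-t^2\log^2n/2}\le1/n$. For $b=\beta-\widetilde\beta\in\mathcal V$, integration over the $\widetilde g_j$ gives $|\psi(b)|\le e^{-t^2x_n|b|^2/2}$.

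Let $S'$ be the treated Gram matrix on $\mathcal V$. By Chebyshev's inequality, $\mathcal E=\{\operatorname{tr}S'\le2nk\}$ has high probability. On $\mathcal E$, at least $k/2$ eigenvalues of $R=(nI+S')^{-1}$ are at least $1/(5n)$. Given $\mathcal T$, we have $\beta-\widetilde\beta\sim N(0,2R)$. Hence $|\beta-\widetilde\beta|^2\ge cd/n$ on $\mathcal E$, except with probability $e^{-cd}$. Since $x_n^2d/n=\log n$ and $d\ge n/\log n$, condition (D.1) holds for a large constant $C_0$.

By (D.3), $s_n\ge e^{-C_1x_n}$. If $e^{-C_1x_n}\ge n^{-1/3}$, Part 2 applies. Otherwise $e^{-2C_1x_n}<n^{-2/3}$, and the parametric bound applies. Passing to a subsequence if necessary, we conclude that $e^{-2C_1x_n}$ is not attainable. This proves Theorem 3.3. $\square$

**Part 5: Non-Normal Errors.** Take $\beta^\circ=0$, $\mathcal V=\mathbb R^D$, $\lambda=n$, $\chi=1$ and $\vartheta=0$.

With high probability, the vector of treated outcomes lies in a ball of radius $C\sqrt n$, whose volume is at most $e^{C'n}$. Let $\mathcal E$ be the event that its marginal density given the treated design is at least $e^{-C_1n}$ at the observed value. For $C_1>C'$, we have $P(\mathcal E)\to1$. The error density is bounded, so on $\mathcal E$ the posterior density is at most $e^{C_2n}$ times the prior density.

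Since $D\asymp n$, any $|\cdot|_*$-ball of radius $\eta$ has prior probability at most $(C\eta)^{D-1}$. For a small fixed $\eta$, all three vectors in (D.1) therefore satisfy $|b|_*\ge\eta$ on $\mathcal E$, except with probability $3e^{-n}$. Take $t=2\sqrt{\log n}/\eta$. The bounds (D.5) and (D.6) do not involve the error law, so (D.1) holds.

Given $X$, the variable $\theta$ is $N(0,|z|^2/n)$. It is therefore symmetric, and $E\sin^2(t\theta)\ge c$ by (B.2). Thus $J$ is the distribution function of a signed measure of total mass zero, whose Fourier transform at $t$ is $\mathrm i\varphi(t)E\sin^2(t\theta)$. Chebyshev's inequality gives $|J(y)|\le C/y^2$. Integration by parts yields
$$
c|\varphi(t)|\le t\int|J(y)|\,dy\le Ct\|J\|_\infty^{1/2}.
$$
Because $t^2\asymp\log n$, we have $|\varphi(t)|=n^{-o(1)}$. Hence $\omega|J(y_n)|\ge n^{-o(1)}$ at some deterministic $y_n$. Lemma D.1 now proves Theorem 3.5. $\square$

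## E Proof of Theorem 3.4

We use the notation of Section C. By Lemma B.3, we may work on a $\mathcal D$-measurable event of high probability on which its norm bounds hold, $\max_iH_i\le1-c$, and $\max_{i\ne j}|\Gamma_{ij}|=o(1)$. On this event $\Psi_{H_i}(u)=\Phi(u/\sqrt{1-H_i})$. Its derivatives of each fixed order are uniformly bounded, and $E_*\Psi^{(l)}_{H_i}(u_i-\delta_i)=\Phi^{(l)}(u_i)$.

**Part 1: Expansion and Tightness.** Define
$$
\begin{aligned}
Z(y)&=n^{-1/2}\sum_i\{\Phi(u_i)-F(y)\},\\
W(y)&=n^{-1/2}\sum_i\{\Psi_{H_i}(u_i-\delta_i)-\Phi(u_i)\},\\
e(y)&=n^{-1}\sum_i(1-H_i)\Phi''(u_i).
\end{aligned}
$$
Then, uniformly in $y$,
$$
\sqrt n(\widehat F-F)=Z+W+\tfrac12\sqrt n(r^2-1)\,e+o_P(1).\tag{E.1}
$$
The third term comes from expanding $\Phi(u_i/\sqrt{w_i})$ in (C.1). To replace $r$ by one in the centered part, rescale the frequency by $r$ and apply the argument for (C.2) to the differences $a_i(rs)-a_i(s)$. These are at most $C|r-1|e^{-cs^2}$ in absolute value, so the replacement costs $o_P(1)$.

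Each of $Z$, $W$ and $e$ has a Lipschitz constant that is $O_P(1)$. For $Z$ this follows from DKW, for $W$ from the argument for (C.2) with an extra factor $s$, and for $e$ directly.

For the tails, $EZ(y)^2\le F(y)\{1-F(y)\}$. Both $E_*W(y)^2$ and $e(y)^2$ are at most $Cn^{-1}\sum_i\Phi'(u_i)$, the former by the Poincaré inequality. Since $E(Y^{(a)})^2\le C$, the expected integral of each square over $|y|>L$ is $O(1/L)$ on our event. Together with the Lipschitz bounds, this proves tightness in the space of continuous functions vanishing at infinity.

**Part 2: Conditional Covariance.** Let $u_j'$ be $u_j$ with $y'$ in place of $y$. For $i\ne j$, let $f_{ij}(\rho)$ be the expectation of $\Psi_{H_i}(u_i-\delta_i)\Psi_{H_j}(u_j'-\delta_j)$ when $(\delta_i,\delta_j)$ has variances $H_i,H_j$ and covariance $\rho$. Gaussian integration by parts gives
$$
f_{ij}^{(l)}(\rho)=E\{\Psi^{(l)}_{H_i}(u_i-\delta_i)\Psi^{(l)}_{H_j}(u_j'-\delta_j)\}.
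$$
Taylor expansion at each endpoint yields
$$
\begin{aligned}
f_{ij}(\Gamma_{ij})-f_{ij}(0)&=\Gamma_{ij}\Phi'(u_i)\Phi'(u_j')+\tfrac12\Gamma_{ij}^2\Phi''(u_i)\Phi''(u_j')+O(|\Gamma_{ij}|^3)\\
&=\Gamma_{ij}f_{ij}'(\Gamma_{ij})-\tfrac12\Gamma_{ij}^2f_{ij}''(\Gamma_{ij})+O(|\Gamma_{ij}|^3).
\end{aligned}\tag{E.2}
$$
The remainders are negligible, since $n^{-1}\sum_{i\ne j}|\Gamma_{ij}|^3\le\|\Gamma\|^2\max_{i\ne j}|\Gamma_{ij}|=o(1)$.

We claim that $e(y)$ and $\operatorname{Cov}\{W(y),W(y')\mid\mathcal D\}$ are within $o_P(1)$ of bounded deterministic sequences. For $e(y)$ and all diagonal terms, replace $H_i$ by $h_{ai}$ and apply the law of large numbers. By the first line of (E.2), it remains to consider
$$
n^{-1}m^\top S^{-1}\widetilde m\qquad\text{and}\qquad n^{-1}\operatorname{tr}(S^{-1}QS^{-1}\widetilde Q).\tag{E.3}
$$
Here $m=\sum_i\Phi'(u_i)z_i$ and $Q=\sum_i\Phi''(u_i)z_iz_i^\top$, and $\widetilde m,\widetilde Q$ are the same sums at $y'$.

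Replacing $S^{-1}$ by $R=(S+\eta nI)^{-1}$ changes (E.3) by $O(\eta)$ on our event. Replacing $z_i$ by $z_iI(|z_i|^2\le Cn)$ changes nothing there. We bound the unconditional variances after these two replacements.

Deleting subject $i$ changes $m^\top R\widetilde m$ by at most
$$
C_\eta(1+|z_i^\top Rm|+|z_i^\top R\widetilde m|)^2,
$$
where $R,m,\widetilde m$ are computed without that subject. It changes $\operatorname{tr}(RQR\widetilde Q)$ by at most $C_\eta(1+n^{-1}\|\sum_jz_jz_j^\top\|)^2$, because each factor changes by a matrix of rank at most one. Both bounds have bounded second moments. This follows from (R1), (R2) and the deterministic inequalities $|m|^2\le Cn\|\sum_jz_jz_j^\top\|$ and $\|\sum_jz_jz_j^\top\|\le Cn^2$.

By Efron–Stein, the modified quantities in (E.3) have variance at most $C_\eta/n$. Letting $\eta\downarrow0$ proves the claim.

**Part 3: Normal Limit.** Given $\mathcal D$, the two processes $W$ and the two ratios $r$ are mutually independent. A fixed linear combination of values of $W$, as a function of $\delta$, has gradient $O(1)$ and Hessian $O(n^{-1/2})$. By (R4) it is conditionally asymptotically normal, or it vanishes if its variance tends to zero. The variable $\sqrt n(r^2-1)$ is asymptotically normal with variance $2n/(n_a-D)$. The processes $Z$ are $\mathcal D$-measurable normalized sums of bounded independent variables.

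By Part 2, along a further subsequence the conditional covariances have nonrandom limits at all rational arguments. Conditional characteristic functions then show that the terms in (E.1) converge jointly, with independent Gaussian limits for the three types of terms. Together with tightness, this proves assertion 1.

**Part 4: Covariance Estimation.** Replacing $\widehat\sigma_a$ by $\sigma_a$ changes every $k^{(l)}_{ai}$ in (2) by $O_P(n^{-1/2})$, uniformly. The matrices $(\Gamma_{ij})$ and $(\Gamma_{ij}^2)$ have bounded norms, with or without their diagonals, so (2) changes by $o_P(1)$. After this replacement, the gradient of (2) with respect to the prediction errors is $O(n^{-1/2})$. By the Poincaré inequality, (2) is within $o_P(1)$ of its conditional mean.

Up to $o_P(1)$, that mean has three parts:

* The first two terms of (2) give the covariance of the processes $Z$ and the diagonal part of the covariance of $W$.
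* The third term gives the covariance of $\frac12\sqrt n(r^2-1)e$.
* The last term gives the off-diagonal part of the covariance of $W$, by the second line of (E.2).

Since (2) is Lipschitz in $(y,y')$ with an $O_P(1)$ constant, the convergence is locally uniform. This proves assertion 2. $\square$

**Part 5: The Intervals in Example 2.** The second derivatives of $\widehat F$ and $F$ are bounded with high probability. Uniform consistency of $\widehat F$ therefore implies uniform consistency of $\widehat F'$. For fixed $B$, the quantile $\xi$ is bounded and $F'$ is bounded below near it. Hence
$$
\sqrt n(\widehat\xi-\xi)=-\sqrt n(\widehat F-F)(\xi)/F'(\xi)+o_P(1).
$$

Because the model has an intercept, $\sum_{j:A_j=a}\Gamma_{ij}=1$ for every $i$. Projecting $W(y)$ on $\sum_{j:A_j=a}\delta_j$ gives
$$
\operatorname{Var}\{W(y)\mid\mathcal D\}\ge\frac{\{\sum_i\Phi'(u_i)\}^2}{n\,n_a},
$$
which is bounded away from zero with high probability when $y$ is bounded. The limit of $W$ for the treated group is independent of all other terms, so both limiting variances are positive.

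Thus every subsequence has a further subsequence along which the studentized statistics converge to $N(0,1)$. Since the sequence of laws was arbitrary, coverage is uniform over $\mathcal P_n(B)$. $\square$
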